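# Semi-Implicit Hybrid Gradient Methods up to a One-Sided Weak Minty Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is a nonconvex-nonconcave minimax problem with one maximization block for each of $n$ samples. Kim and Seo proved an $O(1/K)$ stationarity rate for such problems under a weak Minty condition with parameter $\rho=O(1/(nL))$, where $L$ is the smoothness constant. Later full-gradient methods reach $\rho<2/L$. We show that if the objective is bounded below in the minimization variable, the rate $O(1/K)$ holds for all $\rho<2/L_{22}$, where $L_{22}$ is the smoothness constant in the maximization variable alone. For adversarial training, this range is $n$ times wider than $2/L$. Our method is doubly stochastic and uses only gradients and proximal operators. In adversarial training it finds an $\varepsilon$-stationary point with $O((n+\sqrt n\,\varepsilon^{-2})\log n)$ sample gradients. The threshold is exact: at $\rho=2/L_{22}$, exponentially many queries can be necessary.

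## 1 INTRODUCTION

Adversarial training (AT) fits model parameters $w$ to worst-case perturbations of the data. For samples $(x_i,y_i)$, a loss $\ell$, and compact convex perturbation sets $\mathbb B_i\ni0$, the problem is

$$\min_w\ \max_{\delta_i\in\mathbb B_i}\ \frac1n\sum_{i=1}^n\ell(x_i+\delta_i,y_i,w).\tag{1}$$

Kim and Seo (2022) studied it through the template

$$\min_w\max_\delta\ \mathcal L(w,\delta):=f(w)+\phi(w,\delta)-g(\delta),\qquad \phi=\sum_{i=1}^n\phi_i(w,\delta_i),\quad g=\sum_{i=1}^n g_i(\delta_i),\tag{2}$$

where $f$ and $g_i$ are convex and $\nabla\phi$ is $L$-Lipschitz. Their main theorem gives the rate $O(1/K)$, in squared saddle subdifferential norm, for a stochastic semi-implicit hybrid gradient method (SSI-HG). It assumes a solution of the weak Minty variational inequality (MVI) with parameter $\rho=O(1/(nL))$. Every iteration needs a full gradient in $w$ and an exact implicit step on one block of $\delta$. They left open a guarantee for a method that samples in both variables.

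The admissible range has since grown to $\rho<2/L$ (Alacaoglu et al., 2024; Pethick et al., 2025). This condition limits the curvature in both variables. We show that only one of the two curvatures needs to be limited. The difference is large in AT: if the loss is $\Lambda$-smooth, then $L$ can equal $\Lambda$, whereas the smoothness constant in $\delta$ is $L_{22}=\Lambda/n$.

**Table 1.** Ranges of $\rho$ with rate $O(1/K)$, in the normalization of Assumption 2. The last row assumes that the objective is bounded below in $w$, as it is for a nonnegative loss.

| Method | Sampled variables | Range of $\rho$ | Range for AT |
|---|---|---|---|
| SSI-HG (Kim and Seo, 2022) | $\delta$ | $O(1/(nL))$ | at most $O(1/\Lambda)$ |
| Pethick et al. (2022) | none | $<1/L$ | $<1/\Lambda$ |
| Pethick et al. (2025) | none | $<2/L$ | $<2/\Lambda$ |
| Tran-Dinh (2024); Nguyen-Trung et al. (2026) | $w,\delta$ | at most $O(1/L)$ | at most $O(1/\Lambda)$ |
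| Corollary 3 | $\delta$ | $<2/\max\{L_{11},L_{22}\}$ | $<2/\Lambda$ |
| **Theorem 1** | $w,\delta$ | $<2/L_{22}$ | $<2n/\Lambda$ |

The contributions are as follows.

- **A one-sided threshold.** We give a two-timescale method, TSI-HG, with rate $O(1/K)$ whenever $\rho L_{22}<2$ and the objective is bounded below in $w$ (Theorem 1). On bounded domains, the weak MVI is needed only where $w$ is nearly stationary (Corollary 4). Under an error bound, convergence is linear (Theorem 2).
- **A doubly stochastic guarantee for AT.** An iteration makes at most four single-block calls on average, each with finitely many ascent steps. The complexity for AT is $O((n+\sqrt n\,\varepsilon^{-2})\log n)$ (Corollary 5).
- **Sharpness.** Neither threshold condition in Theorem 1 can be relaxed, even to equality (Theorem 6).

## 2 RELATED WORK

**Weak MVI Methods.** The condition is due to Diakonikolas et al. (2021). Pethick et al. (2022) treated composite problems with $\rho<1/L$. Alacaoglu et al. (2024) reached $\rho<2/L$ at a logarithmic cost. Pethick et al. (2025) removed that cost and showed that the range is tight for the relaxed proximal point algorithm. Lee and Kim (2021) analyzed a deterministic semi-implicit method for $\rho=O(1/L)$. These analyses measure progress by a distance to the solution. We add to the distance the value of a partial envelope, with a weight that may be arbitrarily large.

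**Stochastic and Coordinate Methods.** Walwil and Fercoq (2025) gave a primal-dual coordinate method under the weak MVI for bilinear coupling. For finite sums, Tran-Dinh (2024) obtained complexity $O(n+n^{2/3}\varepsilon^{-2})$, and Tran-Dinh and Nguyen-Trung (2026) also treated biased estimators. Nguyen-Trung et al. (2026) combined variance reduction with coordinate updates. We use the two-block case of their blockwise weak MVI. Their theorem restricts the parameter of every block.

**One-Sided Conditions and Smoothing.** Timescale separation and slowly moving proximal centers are standard for nonconvex-concave problems (Lin et al., 2020; Zhang et al., 2020). Beyond concavity, Zheng et al. (2023) use a one-sided Kurdyka–Łojasiewicz condition, and Grimmer et al. (2023) use envelopes under one-sided interaction dominance. Dou and Li (2021) obtain stationarity for one player from a one-sided MVI. Sinha et al. (2018) make the adversary's problem strongly concave with a fixed quadratic penalty, which changes the objective. We use such a penalty but move its center, and so obtain stationarity for (2) itself.

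## 3 PRELIMINARIES

**Notations.** All spaces are finite-dimensional and Euclidean, and $[n]=\{1,\dots,n\}$. We write $\operatorname{prox}^\eta_h[x]=\arg\min_y\{h(y)+\|y-x\|^2/(2\eta)\}$. The saddle subdifferential of (2) is

$$F(w,\delta)=\big(\partial f(w)+\nabla_w\phi(w,\delta)\big)\times\big(\partial g(\delta)-\nabla_\delta\phi(w,\delta)\big).$$

Its elements are written $(u,v)$, and $\|F(w,\delta)\|$ is the smallest norm of an element. A point is stationary if $0\in F(w,\delta)$.

**Nonconvex-nonconcave Minimax Optimization.** Parts (a) and (b) below are the regularity assumptions of Kim and Seo.

**Assumption 1.**

(a) The functions $f$ and $g_i$ are proper, closed and convex.

(b) The gradient $\nabla_w\phi$ is $L_{11}$-Lipschitz in $w$ and $L_{12}$-Lipschitz in $\delta$. The gradient $\nabla_\delta\phi$ is $L_{12}$-Lipschitz in $w$ and $L_{22}$-Lipschitz in $\delta$.

(c) The $\phi_i$ are differentiable, and there are $M_{11},M_{12}>0$ with

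$$n\sum_i\|\nabla_w\phi_i(w,\delta_i)-\nabla_w\phi_i(w',\delta_i)\|^2\le M_{11}^2\|w-w'\|^2,$$
$$n\sum_i\|\nabla_w\phi_i(w,\delta_i)-\nabla_w\phi_i(w,\delta_i')\|^2\le M_{12}^2\|\delta-\delta'\|^2.$$

Part (c) can be dropped when full gradients in $w$ are available (Corollary 3). We fix $\gamma\in[0,L_{22}]$ such that $\phi(w,\cdot)-\frac\gamma2\|\cdot\|^2$ is concave for every $w$. The choice $\gamma=L_{22}$ is always valid.

**Assumption 2 (weak MVI).** There are $(w^*,\delta^*)\in\operatorname{dom}f\times\operatorname{dom}g$ and $\rho_w,\rho_\delta\ge0$ such that, for all $(w,\delta)$ and all $(u,v)\in F(w,\delta)$,

$$\langle u,w-w^*\rangle+\langle v,\delta-\delta^*\rangle\ge-\frac{\rho_w}2\|u\|^2-\frac{\rho_\delta}2\|v\|^2.\tag{3}$$

The usual weak MVI is the case $\rho_w=\rho_\delta=\rho$.

**Assumption 3.** There are $\nu\ge0$ and $\underline{\mathcal L}\in\mathbb R$ such that $\mathcal L(w,\delta^*)+\frac\nu2\|w-w^*\|^2\ge\underline{\mathcal L}$ for all $w$.

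If $\mathcal L(\cdot,\delta^*)$ is bounded below, we may take $\nu=0$. If $(w^*,\delta^*)$ is stationary, we may take $\nu=L_{11}$, since the left side is then convex and minimized at $w^*$.

The last assumption is used only for linear convergence.

**Assumption 4 (error bound).** There is $\mu>0$ such that $\|F(w,\delta)\|\ge\mu\|(w,\delta)-(w^*,\delta^*)\|$ everywhere.

## 4 TWO-TIMESCALE SEMI-IMPLICIT HYBRID GRADIENT METHOD (TSI-HG)

**The Inner Step.** For $\tau>0$ with $\tau\gamma<1$, $w\in\operatorname{dom}f$, and a center $z=(z_1,\dots,z_n)$, define

$$\Phi(w,z)=\max_\delta\Big\{\mathcal L(w,\delta)-\frac1{2\tau}\|\delta-z\|^2\Big\}.\tag{4}$$

The maximizer $\bar\delta(w,z)$ is unique, and it is the implicit step of SSI-HG taken from $z$. Algorithm 1 approximates one block of it.

> **Algorithm 1: Block call at $(w,z_i)$**
>
> 1. Set $\eta=(\tau^{-1}+L_{22})^{-1}$ and $S_i(x)=x+\eta\{\nabla_{\delta_i}\phi_i(w,x)-(x-z_i)/\tau\}$.
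> 2. Set $\delta_i^{(0)}=z_i$ and $\delta_i^{(t+1)}=\operatorname{prox}^\eta_{g_i}[S_i(\delta_i^{(t)})]$ for $t=0,\dots,T-1$.
> 3. Return $\hat\delta_i=\delta_i^{(T)}$, $\ H_i=\nabla_w\phi_i(w,\hat\delta_i)$, and $G_i=\eta^{-1}\{S_i(\delta_i^{(T-1)})-\hat\delta_i\}-\nabla_{\delta_i}\phi_i(w,\hat\delta_i)$.

The outputs are deterministic functions of $(w,z_i)$. Put $\hat\delta=(\hat\delta_i)_i$, $G=(G_i)_i$ and $H=\sum_iH_i$. By the optimality condition of the last proximal step,

$$H(w,z)=\nabla_w\phi(w,\hat\delta),\qquad G(w,z)\in\partial g(\hat\delta)-\nabla_\delta\phi(w,\hat\delta).\tag{5}$$

**The Outer Step.** TSI-HG takes a hybrid gradient step in $w$ and then moves one center a short distance.

> **Algorithm 2: TSI-HG**
>
> **Input:** $w^0\in\operatorname{dom}f$, $z^0$, $\sigma$, $\beta$, $\tau$, $T$. Set $d^0=H(w^0,z^0)$ and $s^0=0$.
>
> **For** $k=0,1,2,\dots$
>
> 1. $w^{k+1}=\operatorname{prox}^\sigma_f[w^k-\sigma(d^k+s^k)]$.
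> 2. Sample $i$ uniformly from $[n]$.
> 3. $s^{k+1}=n\{H_i(w^{k+1},z_i^k)-H_i(w^k,z_i^k)\}$.
> 4. $z_i^{k+1}=z_i^k-n\beta\,G_i(w^{k+1},z_i^k)$, and $z_j^{k+1}=z_j^k$ for $j\ne i$.
> 5. With probability $1/n$, independently of everything else, set $d^{k+1}=H(w^{k+1},z^{k+1})$. Otherwise set $d^{k+1}=d^k+s^{k+1}+H_i(w^{k+1},z_i^{k+1})-H_i(w^{k+1},z_i^k)$.

An iteration makes three block calls, and $n$ more with probability $1/n$. We measure stationarity at $(w^k,\hat\delta^k)$, where $\hat\delta^{k+1}=\hat\delta(w^{k+1},z^k)$. Define

$$u^{k+1}=\frac{w^k-w^{k+1}}\sigma-d^k-s^k+H(w^{k+1},z^k),\qquad v^{k+1}=G(w^{k+1},z^k).\tag{6}$$

Step 1 and (5) give $(u^k,v^k)\in F(w^k,\hat\delta^k)$ for $k\ge1$. These full vectors need to be computed only for the returned iterate.

The ingredients of the algorithm have precedents. The term $s^k$ is a reflection term, as in Malitsky and Tam (2020) and SSI-HG. The recursion for $d^k$ is the PAGE estimator (Li et al., 2021), which descends from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Stepping along an exact residual at an inexact proximal point follows Solodov and Svaiter (1999) and Pethick et al. (2025).

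**Parameters.** If $\rho_\delta\gamma<2$ and $\rho_w\nu<2$, there are $\tau,\lambda>0$ and $\kappa\in(0,1)$ with

$$\rho_\delta\le2(1-\kappa)\tau,\quad \gamma\tau\le1-\kappa,\qquad \rho_w\le2(1-\kappa)\lambda,\quad \nu\lambda\le1-\kappa.\tag{7}$$

When $\rho_w=\rho_\delta$, we may take $\lambda=\tau$. Let $M=M_{11}+\tau L_{12}M_{12}/\kappa$ and $\Gamma=3+2\tau L_{22}+\sqrt{\lambda\tau}\,L_{12}$, and choose

$$\sigma=\min\Big\{\frac{\kappa}{12\sqrt n\,M},\frac\lambda{2n}\Big\},\qquad \beta=\frac{\kappa\tau\sigma}{4\lambda},\qquad T\ge\frac{1+\tau L_{22}}\kappa\log\frac{32\Gamma}\kappa.\tag{8}$$

None of these depends on the target accuracy. All proofs are in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold with*

$$\rho_\delta\gamma<2\qquad\text{and}\qquad\rho_w\nu<2.$$

*Run TSI-HG with (7) and (8), and put*

$$R=\Phi(w^0,z^0)-\underline{\mathcal L}+\frac{\|w^0-w^*\|^2}{2\lambda}+\frac{2\|z^0-\delta^*\|^2}{\kappa\tau}.$$

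*Then*

$$\sum_{k=1}^\infty\mathbb E\Big[\|u^k\|^2+\frac\tau\lambda\|v^k\|^2\Big]\le\frac{4R}{\kappa\sigma}.\tag{9}$$

*Consequently $\|F(w^k,\hat\delta^k)\|\to0$ almost surely, and for every $K\ge1$,*

$$\frac1K\sum_{k=1}^K\mathbb E\|F(w^k,\hat\delta^k)\|^2\le\frac{4\max\{1,\lambda/\tau\}R}{\kappa\sigma K}.$$

*In particular, if $\mathcal L(\cdot,\delta^*)$ is bounded below, the condition $\rho_\delta L_{22}<2$ suffices, whatever the values of $\rho_w$, $L_{11}$, $L_{12}$ and $n$.*

Informally, the two negative terms in (3) are offset in different ways. The implicit step gains $\tau\|v\|^2$, which covers the term in $v$. Descent in $w$ decreases $\Phi$ by about $\sigma\|u\|^2$, so adding $(\lambda/\sigma)\Phi$ to the potential covers the term in $u$. Moving the centers increases $\Phi$, but this cost is small when $\beta/\sigma$ is small. The weight $\lambda$ is limited only by the need for the potential to be bounded below.

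For linear convergence we restart the method. A *stage* runs $K$ iterations and returns $(w^k,\hat\delta^k)$ for a uniformly random $k\in[K]$. The next stage starts from $w^0=w^k$ and $z^0=\hat\delta^k+\tau v^k$.

**Theorem 2.** *In the setting of Theorem 1, let Assumption 4 also hold. Choose*

$$K\ge\frac{8C\max\{1,\lambda/\tau\}}{\kappa\sigma},\qquad C=\frac1\mu+\frac{L_{11}+\gamma+\lambda^{-1}}{2\mu^2}+\frac{2(\tau+\mu^{-1})^2}{\kappa\tau}.$$

*Then the output of stage $j$ has expected squared residual $O(2^{-j})$ and expected squared distance $O(2^{-j})$ to $(w^*,\delta^*)$.*

The strong MVI used for the linear rate of Kim and Seo implies Assumption 4 and (3) with $\rho_w=\rho_\delta=0$.

**Two Consequences.** Theorem 1 of Kim and Seo requires $\rho<1/(36n\max\{L_{11},L_{12},L_{22}\})$. The following corollary covers that range with no added assumption.

**Corollary 3.** *Let Assumption 1(a,b) hold, and let some point satisfy (3) with $\rho_w=\rho_\delta=\rho$ and $\rho\max\{L_{11},L_{22}\}<2$. Then TSI-HG, applied to a suitable decomposition of $\phi$, has rate $O(1/K)$. An iteration uses, on average, $O(1)$ evaluations of $\nabla_w\phi$ and $O(T)$ block ascent steps.*

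Because $\rho_w$ may be arbitrarily large, the weak MVI can also be localized.

**Corollary 4.** *Let Assumption 1 hold, and let $\operatorname{dom}f$ and $\operatorname{dom}g$ be bounded.*

*(a) Suppose $\rho_\delta\gamma<2$ and, for some $\zeta>0$, Assumption 2 holds with (3) required only when $\|u\|\le\zeta$. Then TSI-HG with sufficiently large $\lambda$ has rate $O(1/K)$.*

*(b) Suppose Assumption 2 holds with $\rho_w=\rho_\delta=\rho$ and $\rho\min\{L_{11},L_{22}\}<2$. Then TSI-HG has rate $O(1/K)$, after exchanging the players if necessary.*

### 4.1 Applying TSI-HG to AT

Problem (1) has $f=0$ and $\phi_i=\frac1n\ell(x_i+\delta_i,y_i,w)$, with $g_i$ the indicator function of $\mathbb B_i$. Let $B$ bound the norms of the points of all $\mathbb B_i$. Let $\mathcal R_0=\max_\delta\mathcal L(w^0,\delta)$ be the initial robust loss.

**Corollary 5.** *Suppose $\ell\ge0$ and each $\ell(\cdot,y_i,\cdot)$ has a $\Lambda$-Lipschitz gradient. Let Assumption 2 hold with $\rho_w,\rho_\delta\le2(1-\kappa)^2n/\Lambda$ for some $\kappa\in(0,1/2]$. With $z^0=0$ and $\lambda=\tau=(1-\kappa)n/\Lambda$, condition (8) allows $T=O(\kappa^{-1}\log(n/\kappa))$, and*

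$$\frac1K\sum_{k=1}^K\mathbb E\|F(w^k,\hat\delta^k)\|^2\le\frac{48\sqrt n\,\Lambda}{\kappa^3K}\Big(\mathcal R_0+\frac{4\Lambda B^2}\kappa+\frac{\Lambda\|w^0-w^*\|^2}n\Big).$$

For fixed $\kappa$ and $n\ge2$, a random iterate therefore satisfies $\mathbb E\|F\|^2\le\varepsilon^2$ after an expected $O((n+\sqrt n\,\varepsilon^{-2})\log n)$ sample gradients. Up to the logarithm, this is the dependence on $n$ and $\varepsilon$ that PAGE achieves without an adversary.

Values of $\rho_\delta$ of order $n$ arise naturally. Replicate a one-sample problem and its solution $n$ times. At points with equal blocks, $u$ and the left side of (3) are unchanged, while $\|v\|^2$ is divided by $n$. A single point with $u=0$ and a negative left side then forces $\rho_\delta=\Omega(n)$.

## 5 SHARPNESS AND SEPARATION

**The Threshold Is Exact.** If either inequality in Theorem 1 becomes an equality, no dimension-free rate is possible.

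**Theorem 6.** *Let $L,D,\varepsilon>0$ and let $p\ge1$ be an integer. Consider problems in total dimension $p+2$ with $n=1$, $f=g=0$, and $L$-Lipschitz $\nabla\phi$. Suppose Assumptions 2 and 3 hold at a stationary point of norm at most $D$, with either*

*(a) $\gamma=L_{22}=L$, $\rho_\delta=2/L$, and $\rho_w=\nu=0$; or*

*(b) $\nu=L$, $\rho_w=2/L$, and $\rho_\delta=\gamma=0$.*

*In either class, a randomized algorithm that finds a point with $\|F\|<\varepsilon$ with probability at least $1/2$ on every instance needs at least $\frac12\big(\frac{LD}{16\varepsilon}\big)^p-1$ queries to $(\phi,\nabla\phi)$ in the worst case.*

Part (b) shows that some lower bound on the objective is necessary for the one-sided result. The appendix of Kim and Seo gives step-size conditions that do not involve $L_{22}$, but it takes an exact implicit step as given. Part (a) shows that a condition on the curvature in $\delta$ cannot be avoided once gradient queries are counted.

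**Rescaling Does Not Give Theorem 1.** Let $\psi$ be smooth and supported in $[1,2]$, with $|\psi'|\le1$ and $\min\psi''=-A$. The number $A$ can be arbitrarily large. On $\mathbb R^2$, take $f=g=0$ and

$$\phi(w,\delta)=\psi(w)+3w\delta-\cos\delta.$$

Then $u=\psi'(w)+3\delta$ and $v=-3w-\sin\delta$. Since $|\psi'(w)|\le|w|$,

$$uw+v\delta\ge-(w^2+\delta^2),\qquad \|(u,v)\|\ge2\|(w,\delta)\|.$$

Theorems 1 and 2 therefore apply for every $A$, with $\rho=1/2$, $\gamma=1$, $\nu=0$ and $\mu=2$.

Now consider any choice of constants and solution in (3). The map $F$ is a local diffeomorphism at the origin. Testing (3) at nearby points where $F=t(w^*,\delta^*)$ and letting $t\downarrow0$ shows that $(w^*,\delta^*)=0$. At $(-1/3,\pi/2)$ we have $v=0$, and (3) forces $\rho_w\ge4/(9\pi)$. Hence $\rho_wL_{11}\ge4A/(9\pi)$. This product is invariant under separate rescalings of $w$ and $\delta$. For large $A$, no such rescaling brings the problem into the range $\rho<2/L$.

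## 6 A DISCUSSION OF THE LIMITATIONS

### 6.1 Assumptions

We do not prove that neural network losses satisfy smoothness or the weak MVI. The parameters require upper bounds on the problem constants.

Corollary 5 uses the Euclidean residual of Kim and Seo, in which each sample's gradient in $\delta$ carries a factor $1/n$. Inequality (9) controls the stronger quantity $\|u\|^2+n\|v\|^2$ when $\lambda=\tau/n$ is admissible, but the complexity is then linear in $n$.

### 6.2 Scope of the Lower Bound

Theorem 6 concerns the range of $\rho$. We do not claim that the constant in (9) is optimal. The hard instances are unconstrained. General minimax problems on boxes also need exponentially many queries (Bernasconi et al., 2026), but we do not know whether the threshold in Corollary 4(b) is exact.

### 6.3 Cost and Memory

TSI-HG stores one center per sample and makes a full pass once every $n$ iterations on average. Our guarantees are for this method. They do not cover SSI-HG itself or the minibatch heuristic used in the experiments of Kim and Seo.

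## 7 CONCLUSION

For minimax problems bounded below in the minimization variable, the admissible weak MVI parameter is governed by the curvature in the maximization variable alone. A doubly stochastic first-order method attains the rate $O(1/K)$ everywhere below the threshold $2/L_{22}$, and no dimension-free rate holds at the threshold. For AT, this widens the guaranteed range by a factor equal to the number of samples.

## A MISSING PROOFS

In Sections A.1–A.4, Assumptions 1–3, (7) and (8) are in force. From (8),

$$\sqrt n\,M\sigma\le\frac\kappa{12},\qquad n\sigma\le\frac\lambda2,\qquad n\beta\le\frac{\kappa\tau}8.\tag{10}$$

### A.1 The inner step and the envelope

Write $\bar v(w,z)=(z-\bar\delta(w,z))/\tau$.

**Lemma 7.** *At every $(w,z)$,*

$$\|G-\bar v\|\le\frac\kappa{16}\|G\|,\qquad\|\hat\delta-\bar\delta\|\le\frac{\kappa\tau}{16}\|G\|,\qquad\lambda\|\nabla_w\phi(w,\bar\delta)-H\|^2\le\frac{\kappa^2\tau}{256}\|G\|^2.\tag{11}$$

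*Moreover, for all $w,w',z$,*

$$\|H(w,z)-H(w',z)\|^2\le n\sum_i\|H_i(w,z_i)-H_i(w',z_i)\|^2\le M^2\|w-w'\|^2.\tag{12}$$

*Proof.* Let $S=(S_i)_i$ and $q=1-\eta\kappa/\tau=1-\kappa/(1+\tau L_{22})$. The map $S$ is the gradient of

$$\delta\mapsto\tfrac12\|\delta\|^2+\eta\phi(w,\delta)-\tfrac\eta{2\tau}\|\delta-z\|^2.$$

This function is convex because $1-\eta/\tau=\eta L_{22}$. It becomes concave after subtracting $\frac q2\|\delta\|^2$, because $1-\eta/\tau+\eta\gamma\le q$. Hence $S$ is $q$-Lipschitz.

The point $\bar\delta$ is fixed by $\operatorname{prox}^\eta_g\circ S$, so $\|\delta^{(t)}-\bar\delta\|\le q^t\tau\|\bar v\|$. The definition of $G$ gives

$$G-\bar v=\frac{S(\delta^{(T-1)})-S(\delta^{(T)})}\eta+\frac{\bar\delta-\delta^{(T)}}\tau.$$

Therefore

$$\|G-\bar v\|\le(3+2\tau L_{22})q^T\|\bar v\|,\quad\|\hat\delta-\bar\delta\|\le\tau q^T\|\bar v\|,\quad\|\nabla_w\phi(w,\bar\delta)-H\|\le\tau L_{12}q^T\|\bar v\|.$$

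By (8), $\Gamma q^T\le\kappa/32$. The first bound then gives $\|\bar v\|\le2\|G\|$, and (11) follows.

For (12), let $a_t$ be the distance between the $t$-th inner iterates at $(w,z)$ and at $(w',z)$. Then $a_0=0$ and $a_{t+1}\le qa_t+\eta L_{12}\|w-w'\|$. Thus $a_T\le(\tau L_{12}/\kappa)\|w-w'\|$. By Assumption 1(c) and the triangle inequality, the square root of the middle term of (12) is at most $M_{11}\|w-w'\|+M_{12}a_T\le M\|w-w'\|$. The first inequality in (12) is Cauchy–Schwarz. ∎

**Lemma 8.** *For $w,w'\in\operatorname{dom}f$, $a\in\partial f(w)$, and all $z,z'$,*

$$\Phi(w,z')\le\Phi(w,z)-\langle\bar v(w,z),z'-z\rangle+\frac{\|z'-z\|^2}{2\kappa\tau},\tag{13}$$

$$\Phi(w,z)\le\Phi(w',z)+\langle a+\nabla_w\phi(w,\bar\delta(w,z)),\,w-w'\rangle+\frac M2\|w-w'\|^2.\tag{14}$$

*Proof.* Put $\bar\delta=\bar\delta(w,z)$. The objective in (4) is $(\kappa/\tau)$-strongly concave. Hence, for every $\delta$,

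$$\mathcal L(w,\delta)-\frac{\|\delta-z'\|^2}{2\tau}\le\Phi(w,z)-\frac\kappa{2\tau}\|\delta-\bar\delta\|^2+\frac1\tau\langle\delta-z,z'-z\rangle.$$

Substitute $\delta-z=(\delta-\bar\delta)-\tau\bar v$ and maximize over $\delta$ to obtain (13).

Using $\bar\delta$ as a candidate in the definition of $\Phi(w',z)$ gives

$$\Phi(w,z)-\Phi(w',z)\le f(w)-f(w')+\phi(w,\bar\delta)-\phi(w',\bar\delta).$$

By Assumption 1(c) and Cauchy–Schwarz, $\nabla_w\phi(\cdot,\bar\delta)$ is $M$-Lipschitz. Together with convexity of $f$, this proves (14). ∎

### A.2 One-iteration result for TSI-HG

Let $\mathbb E_k$ denote expectation conditional on all draws before iteration $k$. The vectors $w^{k+1}$, $\hat\delta^{k+1}$, $u^{k+1}$ and $v^{k+1}$ are determined by those draws. Each iterate takes finitely many values, so all expectations below are finite. Define

$$e^k=d^k-H(w^k,z^k),\qquad P^k=ne^k+s^k,\qquad\mathcal E^k=n\|e^k\|^2+\|s^k\|^2.$$

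For fixed $k$, abbreviate

$$u=u^{k+1},\qquad v=v^{k+1},\qquad r=(w^k-w^{k+1})/\sigma,\qquad N=\|e^k\|^2+\|s^k\|^2.$$

**Lemma 9.** *We have*

$$r-u=P^k-\mathbb E_kP^{k+1},\tag{15}$$
$$\|r-u\|^2\le3N+3M^2\sigma^2\|r\|^2,\tag{16}$$
$$\mathbb E_k\mathcal E^{k+1}\le\mathcal E^k-N+nM^2\sigma^2\|r\|^2.\tag{17}$$

*Proof.* Let $h=H(w^{k+1},z^k)-H(w^k,z^k)$. By step 3 and (12),

$$\mathbb E_ks^{k+1}=h,\qquad\|h\|^2\le\mathbb E_k\|s^{k+1}\|^2\le M^2\sigma^2\|r\|^2.$$

Equation (6) gives $r-u=e^k+s^k-h$, which proves (16).

By step 5, $e^{k+1}=0$ with probability $1/n$, and otherwise $e^{k+1}=e^k+s^{k+1}-h$. Thus $\mathbb E_kP^{k+1}=(n-1)e^k+h$, which proves (15). Also,

$$n\,\mathbb E_k\|e^{k+1}\|^2=(n-1)\big(\|e^k\|^2+\mathbb E_k\|s^{k+1}-h\|^2\big).$$

Bound the variance by $\mathbb E_k\|s^{k+1}\|^2$, add $\mathbb E_k\|s^{k+1}\|^2$ to both sides, and use $(n-1)\|e^k\|^2=\mathcal E^k-N$. This gives (17). ∎

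Define the potential

$$V^k=A^k+\frac{\|z^k-\delta^*\|^2}{2\beta}+\frac\lambda\sigma\big(\Phi(w^k,z^k)-\underline{\mathcal L}\big)+\frac{7\lambda}\kappa\mathcal E^k,$$

where

$$A^k=\frac{\|w^k-w^*\|^2}{2\sigma}-\langle P^k,w^k-w^*\rangle.$$

**Lemma 10 (One-Iteration Result).** *For every $k\ge0$,*

$$\mathbb E_kV^{k+1}\le V^k-\frac\kappa4\big(\lambda\|u^{k+1}\|^2+\tau\|v^{k+1}\|^2\big).$$

*Proof.* Throughout, $\bar\delta$, $\hat\delta$, $\bar v$ and $H$ are evaluated at $(w^{k+1},z^k)$.

*Distance in $w$.* Substituting $w^k=w^{k+1}+\sigma r$ and using (15), we obtain

$$\mathbb E_kA^{k+1}-A^k=-\langle u,w^{k+1}-w^*\rangle-\frac\sigma2\|r\|^2+\sigma\langle P^k,r\rangle.$$

By (10), $\sigma\|P^k\|\le\sigma n\sqrt{2N}\le\lambda\sqrt{N/2}$. Young's inequality gives

$$\mathbb E_kA^{k+1}-A^k\le-\langle u,w^{k+1}-w^*\rangle+\frac{\kappa\lambda}{16}\|r\|^2+\frac{2\lambda}\kappa N.\tag{18}$$

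*Distance in $z$.* Step 4 gives

$$\mathbb E_k(z^{k+1}-z^k)=-\beta v,\qquad\mathbb E_k\|z^{k+1}-z^k\|^2=n\beta^2\|v\|^2.$$

Since $z^k-\hat\delta=\tau\bar v+\bar\delta-\hat\delta$, the bounds (11) imply $\langle v,z^k-\hat\delta\rangle\ge(1-\kappa/8)\tau\|v\|^2$. With (10), this yields

$$\frac{\mathbb E_k\|z^{k+1}-\delta^*\|^2-\|z^k-\delta^*\|^2}{2\beta}\le-\langle v,\hat\delta-\delta^*\rangle-\Big(1-\frac{3\kappa}{16}\Big)\tau\|v\|^2.\tag{19}$$

*The envelope.* By (13), (11) and (10),

$$\mathbb E_k\Phi(w^{k+1},z^{k+1})-\Phi(w^{k+1},z^k)\le\beta\langle\bar v,v\rangle+\frac{n\beta^2}{2\kappa\tau}\|v\|^2\le2\beta\|v\|^2.$$

Let $b=\nabla_w\phi(w^{k+1},\bar\delta)-H$. Applying (14) with $a=r-d^k-s^k\in\partial f(w^{k+1})$ gives

$$\Phi(w^{k+1},z^k)-\Phi(w^k,z^k)\le-\sigma\langle u+b,r\rangle+\frac{M\sigma^2}2\|r\|^2.$$

Young's inequality and (11) give $-\lambda\langle b,r\rangle\le\frac{\kappa\lambda}{16}\|r\|^2+\frac{\kappa\tau}{64}\|v\|^2$. Since $2\lambda\beta/\sigma=\kappa\tau/2$, we conclude that

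$$\frac\lambda\sigma\big(\mathbb E_k\Phi(w^{k+1},z^{k+1})-\Phi(w^k,z^k)\big)\le-\lambda\langle u,r\rangle+\lambda\Big(\frac\kappa{16}+\frac{M\sigma}2\Big)\|r\|^2+\frac{33\kappa\tau}{64}\|v\|^2.\tag{20}$$

*The weak MVI.* Since $(u,v)\in F(w^{k+1},\hat\delta)$, (3) and (7) give

$$-\langle u,w^{k+1}-w^*\rangle-\langle v,\hat\delta-\delta^*\rangle\le(1-\kappa)\big(\lambda\|u\|^2+\tau\|v\|^2\big).\tag{21}$$

The term in $u$ is absorbed by the first term on the right of (20). Indeed, Young's inequality, the bound $\|r\|^2\le2\|u\|^2+2\|u-r\|^2$, and (16) give

$$\begin{aligned}(1-\kappa)\|u\|^2-\langle u,r\rangle&\le-\frac{3\kappa}4\|u\|^2+\frac1\kappa\|u-r\|^2\\&\le-\frac\kappa4\|u\|^2-\frac\kappa4\|r\|^2+\frac9{2\kappa}\big(N+M^2\sigma^2\|r\|^2\big).\end{aligned}\tag{22}$$

*Summation.* Add (18), (19), (20), and $7\lambda/\kappa$ times (17). Applying (21) and (22), we get

$$\begin{aligned}\mathbb E_kV^{k+1}-V^k\le{}&-\frac{\kappa\lambda}4\|u\|^2-\frac{19\kappa\tau}{64}\|v\|^2-\frac\lambda{2\kappa}N\\&+\lambda\Big(-\frac\kappa8+\frac{M\sigma}2+\frac{(9+14n)M^2\sigma^2}{2\kappa}\Big)\|r\|^2.\end{aligned}$$

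By (10), the last bracket is at most $\kappa(-\frac18+\frac1{24}+\frac{23}{288})<0$. Since $19/64>1/4$, the lemma follows. ∎

### A.3 Proof of Theorem 1

We first show that $V^k\ge0$. Since $\|P^k\|^2\le2n\mathcal E^k$, Young's inequality and (10) give

$$A^k\ge\frac{1-\kappa}{2\sigma}\|w^k-w^*\|^2-\frac\lambda{2\kappa}\mathcal E^k.$$

Taking $\delta=\delta^*$ in (4) gives $\Phi(w^k,z^k)\ge\mathcal L(w^k,\delta^*)-\|z^k-\delta^*\|^2/(2\tau)$. We have $1/\beta\ge\lambda/(\sigma\tau)$ and $1-\kappa\ge\lambda\nu$. Hence, by Assumption 3,

$$V^k\ge\frac\lambda\sigma\Big(\mathcal L(w^k,\delta^*)+\frac\nu2\|w^k-w^*\|^2-\underline{\mathcal L}\Big)\ge0.\tag{23}$$

Initially $e^0=s^0=0$, so $V^0=\lambda R/\sigma$. Taking expectations in Lemma 10 and summing over $k$ proves (9). The series in (9) is then finite almost surely, so $(u^k,v^k)\to0$ almost surely. The remaining claims follow from $\|F(w^k,\hat\delta^k)\|^2\le\|u^k\|^2+\|v^k\|^2$. ∎

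### A.4 Proof of Theorem 2

Let $\mathcal L^*=\mathcal L(w^*,\delta^*)$, and consider an infinite run from any starting point. Theorem 1 and Assumption 4 give $(w^k,\hat\delta^k)\to(w^*,\delta^*)$ almost surely. The graph of $F$ is closed, so $(w^*,\delta^*)$ is stationary. By (23), lower semicontinuity of $f$, and Fatou's lemma,

$$\liminf_k\mathbb EV^k\ge\frac\lambda\sigma(\mathcal L^*-\underline{\mathcal L}).$$

Summing Lemma 10 again shows that (9) holds with $R$ replaced by $R^*=R+\underline{\mathcal L}-\mathcal L^*$.

Suppose a stage returns $(w,\delta)$ with residual $\xi=(u,v)\in F(w,\delta)$. The next center is $z^0=\delta+\tau v$. The optimality condition of (4) shows that $\bar\delta(w,z^0)=\delta$. Weak convexity in $w$, weak concavity in $\delta$, and stationarity of $(w^*,\delta^*)$ then give

$$\begin{aligned}\Phi(w,z^0)\le\mathcal L(w,\delta)&\le\mathcal L(w^*,\delta)+\langle u,w-w^*\rangle+\frac{L_{11}}2\|w-w^*\|^2\\&\le\mathcal L^*+\frac\gamma2\|\delta-\delta^*\|^2+\langle u,w-w^*\rangle+\frac{L_{11}}2\|w-w^*\|^2.\end{aligned}$$

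By Assumption 4, $\|w-w^*\|$ and $\|\delta-\delta^*\|$ are at most $\|\xi\|/\mu$, and $\|z^0-\delta^*\|\le(\tau+\mu^{-1})\|\xi\|$. Thus the next stage has $R^*\le C\|\xi\|^2$. By (9) and the choice of $K$, the squared norm of its returned residual has conditional expectation at most $\|\xi\|^2/2$. Induction and Assumption 4 finish the proof. ∎

### A.5 Proofs of Corollaries 3, 4 and 5

**Corollary 3.** Let $L'=\max\{L_{11},L_{22}\}$. The function $\phi+\frac{L'}2\|w\|^2-\frac{L'}2\|\delta\|^2$ is convex-concave. So $F+L'\mathrm{Id}$ is the sum of a convex subdifferential and a continuous monotone map, and it is maximal monotone. By Minty's theorem, $\mathrm{Id}+tF$ is onto whenever $t>0$ and $tL'<1$.

Choose such a $t>\rho/2$, and let $x^*$ be the point satisfying (3). There are $x$ and $\xi\in F(x)$ with $x+t\xi=x^*$. Inequality (3) gives $-t\|\xi\|^2\ge-\frac\rho2\|\xi\|^2$, so $\xi=0$. Hence $x^*$ is stationary. Assumption 2 therefore holds, and so does Assumption 3 with $\nu=L_{11}$.

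It remains to arrange Assumption 1(c). For $I\subseteq[n]$, let $\delta^I$ agree with $\delta$ on the blocks in $I$ and vanish elsewhere. Replace $\phi_i$ by

$$\tilde\phi_i(w,\delta_i)=\phi(w,\delta^{\{i\}})-(1-1/n)\phi(w,0).$$

These functions sum to $\phi$. Each $\nabla_w\tilde\phi_i$ costs two evaluations of $\nabla_w\phi$, and we may take $M_{12}=\sqrt nL_{12}$.

Put $c_i(w)=\nabla_w\phi(w,\delta^{\{i\}})-\nabla_w\phi(w,0)$. For every $I$, the map

$$\sum_{i\in I}c_i-\sum_{i\notin I}c_i=\nabla_w\phi(\cdot,\delta^I)-\nabla_w\phi(\cdot,\delta^{[n]\setminus I})$$

is $2L_{11}$-Lipschitz. Averaging the squared Lipschitz inequality over all $I$ cancels the cross terms and gives

$$\sum_i\|c_i(w)-c_i(w')\|^2\le4L_{11}^2\|w-w'\|^2.$$

Since $\nabla_w\tilde\phi_i=c_i+\frac1n\nabla_w\phi(\cdot,0)$, we may take $M_{11}=3\sqrt nL_{11}$. Theorem 1 now applies with $\gamma=L_{22}$. ∎

**Corollary 4.** A proper closed convex function has an affine minorant. Since $\operatorname{dom}f$ is bounded, Assumption 3 therefore holds with $\nu=0$.

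For (a), increase $\rho_\delta$ if necessary so that it is positive and still satisfies $\rho_\delta\gamma<2$. Let $D$ bound the diameters of both domains. If $\|u\|>\zeta$, then

$$\langle u,w-w^*\rangle+\langle v,\delta-\delta^*\rangle+\frac{\rho_\delta}2\|v\|^2\ge-D\|u\|-\frac{D^2}{2\rho_\delta}\ge-\Big(\frac D\zeta+\frac{D^2}{2\rho_\delta\zeta^2}\Big)\|u\|^2.$$

So (3) holds everywhere with a larger finite $\rho_w$, and Theorem 1 applies.

For (b), if $\rho L_{22}<2$, apply Theorem 1 directly. Otherwise $\rho L_{11}<2$, and we apply it to $\min_\delta\max_w\{g(\delta)-\phi(w,\delta)-f(w)\}$ with $w$ as a single block. This problem has the same saddle subdifferential with its components exchanged. For one block, Assumption 1(c) follows from 1(b). ∎

**Corollary 5.** Since $\nabla\phi_i$ is $(\Lambda/n)$-Lipschitz, we may take

$$L_{11}=M_{11}=\Lambda,\qquad L_{12}=M_{12}=\Lambda/\sqrt n,\qquad\gamma=L_{22}=\Lambda/n.$$

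Since $\ell\ge0$, we may take $\nu=\underline{\mathcal L}=0$. The stated $\lambda$ and $\tau$ satisfy (7). They give $M=\Lambda/\kappa$, $\sigma=\kappa^2/(12\sqrt n\Lambda)$ and $\Gamma\le5+\sqrt n$. Finally, $\Phi(w^0,0)\le\mathcal R_0$, $\|\delta^*\|^2\le nB^2$, and $\tau\ge n/(2\Lambda)$. Substituting these into Theorem 1 proves the claim. ∎

### A.6 Proof of Theorem 6

The scaling $\chi\mapsto\frac{\varepsilon^2}L\chi(L\,\cdot/\varepsilon)$ reduces the claim to $L=\varepsilon=1$. We build a function whose approximate stationary points all lie in a thin cylinder. We then hide the cylinder by the classical packing argument (Nemirovski and Yudin, 1983).

*Construction.* For $y\in\mathbb R^p$, let $a(y)=1-\max\{1-\|y\|^2/64,\,0\}^2$. Then $0\le a\le1$, $a(0)=0$, and $a(y)=1$ for $\|y\|\ge8$. Also $\langle\nabla a(y),y\rangle\ge0$, $\|\nabla a\|\le1/4$, and $\|\nabla^2a\|\le1/8$ almost everywhere.

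Let $\theta(t)$ equal $t$ for $t\le0$, $t-t^2/4$ on $[0,2]$, and $1$ for $t\ge2$. For $x=(t,y)$, set

$$\chi(t,y)=t-(1-a(y))\theta(t)+\tfrac12a(y)^2-\tfrac12\min\{t+a(y),0\}^2.$$

The gradient of $\chi$ is locally Lipschitz, and

$$\nabla\chi=\begin{cases}(-t,\ 0),&t\le-a(y),\\[2pt]\big(1-(1-a)\theta',\ (\theta+a)\nabla a\big),&t\ge-a(y).\end{cases}$$

In particular, $\nabla\chi(0)=0$.

*Smoothness.* In the first region the Hessian has norm $1$. In the second, $0\le\theta+a\le2$, and almost everywhere

$$|\partial_t^2\chi|\le\tfrac12,\qquad\|\partial_t\nabla_y\chi\|\le\tfrac14,\qquad\|\nabla_y^2\chi\|\le\tfrac1{16}+\tfrac14.$$

The Hessian norm there is at most $3/4$. Hence $\nabla\chi$ is $1$-Lipschitz.

*The weak MVI.* We claim that

$$\langle\nabla\chi(x),x\rangle\ge-\|\nabla\chi(x)\|^2\qquad\text{for all }x.\tag{24}$$

Equality holds in the first region. In the second, $\langle\nabla_y\chi,y\rangle\ge0$ and $\partial_t\chi\ge0$, which settles the case $t\ge0$. If $-a\le t\le0$, then $\partial_t\chi=a$, so $t\,\partial_t\chi\ge-a^2\ge-\|\nabla\chi\|^2$. This proves (24).

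*The instances.* Take a maximal $16$-separated set $\{y_1,\dots,y_J\}$ in the ball of radius $D$ about $0\in\mathbb R^p$. Balls of radius $16$ around these points cover that ball, so $J\ge(D/16)^p$. Put $\chi_j(t,y)=\chi(t,y-y_j)$.

For class (a), take $\phi(w,\delta)=-\chi_j(\delta)$ with scalar $w$. For class (b), take $\phi(w,\delta)=\chi_j(w)$ with scalar $\delta$. By (24) and smoothness, these problems satisfy the stated assumptions. The solution is $(0,y_j)$, with the scalar variable equal to zero. In both cases $\|F\|=\|\nabla\chi_j\|$.

*Counting queries.* The cylinders $Z_j=\{(t,y):\|y-y_j\|<8\}$ are disjoint. Outside $Z_j$, the value and gradient of $\chi_j$ equal those of

$$\chi_\circ(t,y)=t+\tfrac12-\tfrac12\min\{t+1,0\}^2,$$

and $\|\nabla\chi_\circ\|=\max\{1,-t\}\ge1$. A successful output on instance $j$ must therefore lie in $Z_j$.

Fix the random seed of an algorithm that makes at most $Q$ queries, and run it on $\chi_\circ$. Its queries and output meet at most $Q+1$ cylinders. For every other $j$, its run on $\chi_j$ is identical and fails. Averaging over the seed and over a uniform $j$, the success probability is at most $(Q+1)/J$. Success probability $1/2$ on every instance thus requires $Q\ge J/2-1$. ∎
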